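# Two-sided bounds on the probability of multiple minima in empirical Bayesian regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayesian regularization selects the Tikhonov parameter by minimizing a one-dimensional cost function. Pereira, Antoni and Leclère stated that this function has at most one minimum when the product of the numbers $M$ of microphones and $N$ of snapshots is large. This paper bounds from both sides the probability $P$ of several local minima, end points included, for data drawn from their Gaussian model with $M\ge3$:

$$(2N)^{-C}e^{-(N+C)I}\le P\le C(1+NI)^4e^{-NI}.$$

Here $C$ is an absolute constant and $I$ is a Kullback–Leibler distance computed from the singular values and the noise-to-signal ratio. The lower bound assumes a condition number of at least 2. The bounds cover the joint criterion for every $N\ge1$, and the marginal criterion when $N\ge3$ or an explicit spectral spread is at least 50. Under these conditions, $P\to0$ if and only if $NI\to\infty$. A counterexample shows that $MN\to\infty$ is not sufficient.

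**Keywords:** Inverse problems, Tikhonov regularization, empirical Bayes, unimodality, variance components, large deviations.

## 1. Introduction

A regularization parameter can be chosen automatically by maximizing the marginal likelihood of the measurements [1–3]. In acoustics this is repeated at every frequency, so it matters whether a local search can be trapped. Pereira, Antoni and Leclère [1] study two such criteria, $J_{\rm Joint}$ and $J_{\rm MAP}$. Their Proposition 1 states that both have at most one minimum with probability one as $MN$ becomes large. Its proof gives a bound $\exp\{-\frac18(1-B_2)^2B_4MN\}$, where $B_2,B_4$ are spectral bandwidths. That calculation uses the distribution of the curvature at the true parameter. Stationary points, however, depend on the data and may lie far from it.

The joint criterion is a profile likelihood with two variance components. The number of complex stationary points of such likelihoods is studied in [4, 5], and multimodal examples appear in [4, 6]. The closest probabilistic guarantee is that of Zwiernik, Uhler and Richards [7] for linear covariance models. They show that the likelihood is, with high probability, concave on a region containing the estimate, when the sample size is large relative to the dimension. Tew, Boley and Schmidt [8] prove unimodality of a joint ridge posterior on a range determined by the smallest singular value. Sato and Fukahata [9] treat stationary points and consistency when the numbers of data and unknowns grow in proportion. Stephenson et al. [10] treat cross-validation with nearly flat spectra. For a fixed model and $N\to\infty$, exponential decay of the probability of multimodality is a classical phenomenon [11], and Cramér's theorem [12] suggests the exponent.

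These results do not determine the probability for a large, ill-conditioned array with few snapshots. The present paper does so through the following results, all for data drawn from the Gaussian model of [1].

- Upper and lower bounds are proved with constants independent of $M$, $N$ and the spectrum. The lower bound needs a condition number of at least 2, and for $J_{\rm MAP}$ with $N\le2$ both need a minimal spectral spread. Together they give a necessary and sufficient condition for asymptotic uniqueness.
- For both criteria, an explicit spectral condition ensures asymptotic uniqueness even with one snapshot.
- For every fixed $N$, there are spectra for which two interior minima persist with positive probability as $M\to\infty$.
- For an exponentially decaying spectrum with half its modes above the noise, $\ln(1/P)$ has order $N\ln^2M$.

Counting local extrema under an exponentially tilted law is an established method; see Skovgaard [13]. The new steps are a covering of the possible locations of a local maximum and a perturbation argument for the lower bound, neither of which loses a factor depending on $M$.

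Section 2 sets up the problem, Section 3 states the results, and Section 4 treats two examples. The longer proofs are in the appendices.

## 2. The Bayesian criteria and their stationary points

### 2.1. Statement of the problem

The $N$ snapshots are independent, with law $\mathcal N_C(0,\alpha^2\mathbf H\mathbf\Omega_c\mathbf H^H+\beta^2\mathbf\Omega_n)$ and $\alpha,\beta>0$. Let $\lambda_1\ge\dots\ge\lambda_M\ge0$ be the squared singular values of $\mathbf\Omega_n^{-1/2}\mathbf H\mathbf\Omega_c^{1/2}$. Throughout, $M\ge3$ and $\lambda_1>\lambda_M$. Write $t=\eta^2>0$ for the regularization parameter and $t_0=\beta^2/\alpha^2$ for its true value.

The averaged energy of the whitened data along the $k$-th singular vector is $\alpha^2(\lambda_k+t_0)X_k$, where the $X_k$ are independent Gamma variables with shape $N$ and mean 1. Up to additive constants, the criteria in Eqs. (26) and (28) of [1] are

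$$J_X(t)=\sum_{k=1}^M\ln(\lambda_k+t)+m\ln\sum_{k=1}^MX_k\frac{\lambda_k+t_0}{\lambda_k+t},\qquad m=M-\kappa,\tag{1}$$

with $\kappa=0$ for $J_{\rm Joint}$ and $\kappa=2/N$ for $J_{\rm MAP}$. The quantity of interest is

$$P=\mathbb P\{J_X\text{ has a local maximum in }(0,\infty)\}.\tag{2}$$

Since $J_X'$ is rational and almost surely not identically zero, $P$ is also the probability of two or more local minima, when minima at $t=0$ and $t=\infty$ are counted.

The letters $c,C$ denote positive absolute constants that may change at each occurrence. Vectors and sums run over $k=1,\dots,M$. A bar denotes an average, $\|\cdot\|$ the Euclidean norm, $x\cdot y$ the scalar product and $xy$ the componentwise product.

### 2.2. A change of variable

Put $v_k=1/(\lambda_k+t)$, and add an auxiliary index $0$ with $v_0=0$. For $k=0,\dots,M$ define

$$u=\ln\frac{(\lambda_M+t)(\lambda_1+t_0)}{(\lambda_1+t)(\lambda_M+t_0)},\qquad q_k=\frac{v_k-v_1}{v_M-v_1},\qquad w_k=\frac{\lambda_1+t}{\lambda_1+t_0}\bigl(1-(t-t_0)v_k\bigr).$$

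Then $du/dt=v_M-v_1>0$, and $u$ ranges over an open interval $\mathcal U$ of length $\ln(\lambda_1/\lambda_M)$, with $u=0$ at $t_0$. Also $0=q_1\le\dots\le q_M=1$ and $q_0\notin[0,1]$. With $\gamma=1-e^{-u}$ and a dot for $d/du$,

$$w_k=1-\gamma q_k>0,\qquad \dot q_k=q_k(1-q_k),\qquad \dot w_k=-w_kq_k.\tag{3}$$

Set

$$\nu=\frac{\sum q_k-\kappa q_0}{m},\qquad d_k=\nu-q_k,\qquad V=\|d\|^2,\qquad \rho=\frac{V-\kappa d_0^2}{m},$$

$$a_k=w_kd_k,\qquad b_k=w_k(2d_k^2-\rho),\qquad F_x(u)=a\cdot x.$$

One has $\sum d_k=\kappa d_0$, and differentiation gives

$$\dot\nu=\nu(1-\nu)-\rho,\quad \dot d_k=(1-2\nu)d_k+d_k^2-\rho,\quad \dot a=(1-3\nu)a+b,\quad \dot J_x=\frac{mF_x}{w\cdot x}.\tag{4}$$

Call $x\in(0,\infty)^M$ *unstable at $u$* if $J_x$ is stationary there with nonpositive second derivative. By (4), this means

$$a\cdot x=0,\qquad b\cdot x\le0.\tag{5}$$

The *reflection* $(u,q,w)\mapsto(-u,1-q,e^uw)$, with the indices $1,\dots,M$ reversed, preserves (3)–(5), $V$ and $\rho$. It allows one to assume $u\ge0$ when studying an unstable point.

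## 3. Probability of multiple minima

### 3.1. The two-sided bound

Define

$$\Phi(x)=\sum(x_k-1-\ln x_k),\qquad I=\inf\{\Phi(x):x\text{ is unstable at some }u\in\mathcal U\}.\tag{6}$$

Here $\Phi(x)$ is the Kullback–Leibler divergence per snapshot caused by multiplying the modal energies by $x_k$. If no vector is unstable, then $I=\infty$ and $P=0$. This case is set aside from now on.

The spectral spread is

$$D(u)=\sum(q_k-\bar q)^2\in[1/2,M/4],\qquad D=D(0).$$

**Condition (H).** The criterion is $J_{\rm Joint}$, or it is $J_{\rm MAP}$ with $N\ge3$ or $D\ge50$.

**Proposition 1.** *Assume (H). Then*

$$P\le C(1+NI)^4e^{-NI}.\tag{7}$$

*If also $\lambda_1\ge4\lambda_M$, then*

$$P\ge(2N)^{-C}e^{-(N+C)I}.\tag{8}$$

PROOF. See Appendices B and C.

### 3.2. An explicit sufficient condition

**Proposition 2.** *Let $\Delta=\max\{\ln(2+D),(\lambda_M/\lambda_1)^2D\}$. Under (H),*

$$I+\kappa\ge c\Delta.\tag{9}$$

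*For both criteria and every $N\ge1$, without assuming (H), one has $P\le Ce^{-cN\Delta}$.*

PROOF. Inequality (9) is proved in Appendix A. Under (H), the bound on $P$ follows from (7), (9) and $N\kappa\le2$. If (H) fails, $N\Delta$ is bounded and it suffices to enlarge $C$. ∎

For example, suppose that $r$ of the $\lambda_k$ exceed $2t_0$ and $r$ others are below $t_0/2$. Pairing them gives $D\ge r/18$. One snapshot therefore suffices as $r\to\infty$, whatever the rest of the spectrum.

### 3.3. Properties

In items 1 and 2, assume (H) and $\lambda_1\ge4\lambda_M$. Note that (9) implies

$$N\le C(1+NI).\tag{10}$$

1. *Necessary and sufficient condition.* Along any sequence of values of $M,N,\lambda,t_0$, one has $P\to0$ if and only if $NI\to\infty$. Indeed, (7), (8) and (10) give
$$c(1+NI)\le1+\ln(1/P)\le C(1+NI).$$

2. *Exact exponent.* The same inequalities give $\ln(1/P)/(NI)\to1$ as $N\to\infty$. The convergence is uniform in $M$, $\lambda$ and $t_0$.

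3. *Evaluation.* The exponent reduces to a one-dimensional search over concave problems in two variables:
$$I=\inf_{u\in\mathcal U}\ \sup_{\xi\in\mathbb R,\ \zeta\ge0}\ \sum\ln(1+\xi a_k+\zeta b_k),$$
where the arguments of the logarithms must be positive. This is Lagrange duality for minimizing $\Phi$ under the linear constraints (5). If (5) has no positive solution, some $\xi a+\zeta b$ is nonzero and nonnegative by Motzkin's alternative, so the supremum is infinite as required.

## 4. Is the product $MN$ the right parameter?

### 4.1. Case 1: three distinct singular values

**Proposition 3.** *There is an absolute integer $n$ with the following property. Let $t_0=1$, and let the $\lambda_k$ take the values $5,2,1$ with multiplicities $n,M-2n,n$. For every fixed $N$ and either criterion, the probability of at least two local minima inside $(0,\infty)$ stays bounded away from zero as $M\to\infty$.*

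PROOF. Put $\theta=(t-1)/(2t+4)\in(-1/4,1/2)$. Let $Y_1,Y_2$ be the averages of $X_k$ over the first and last groups, and $\Sigma$ the sum over the middle group. Up to a term independent of $\theta$, the criterion is

$$n\ln(1-\theta^2)-\kappa\ln(1-2\theta)+m\ln\left[1+\frac n\Sigma\left(\frac{Y_1}{1-\theta}+\frac{Y_2}{1+\theta}\right)\right].$$

Since $\Sigma/m\to1$ in probability, this converges in probability at each $\theta$ to $nf(\theta)-\kappa\ln(1-2\theta)$, where

$$f(\theta)=\ln(1-\theta^2)+\frac{Y_1}{1-\theta}+\frac{Y_2}{1+\theta}.$$

For $Y_1=Y_2=12/25$, the global minimizers of $f$ are exactly $\pm1/5$. Its values there are thus smaller than those at $0$ and $\pm6/25$. For a large fixed $n$, these finitely many strict inequalities also hold for the limiting criterion, for all $\kappa\le2$ and all $(Y_1,Y_2)$ in a fixed neighborhood of $(12/25,12/25)$. That neighborhood has a positive probability independent of $M$. The inequalities force a local minimum in each of $(-6/25,0)$ and $(0,6/25)$. ∎

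Proposition 1 of [1] therefore does not hold without a condition on the spectrum.

### 4.2. Case 2: exponential decay

**Proposition 4.** *Let $\lambda_k=4^{M/2-k}t_0$. For either criterion, every $N\ge1$ and every $M$ above an absolute constant,*

$$e^{-CN\ln^2M}\le P\le e^{-cN\ln^2M}.$$

PROOF. See Appendix D.

In this example $B_2$ and $B_4$ tend to $1/2$, so the calculation at $t_0$ in [1] would suggest $e^{-cMN}$. The actual probability is much larger, because of stationary points near the ends of the spectrum. Since $D$ has order $M$ here, the logarithm in Proposition 2 cannot be replaced by any positive power of $D$.

## 5. Conclusion

Under (H) and with a condition number of at least 2, the probability of multiple minima is governed by $NI$. The order of its exponent is determined for every $N$, and the leading constant as $N\to\infty$, uniformly in the array size. Accumulating snapshots always gives uniqueness with probability tending to one, whereas adding microphones does so only for suitable spectra. The absolute constants have not been optimized. The two-sided bound does not cover modeling errors, or $J_{\rm MAP}$ with $N\le2$ and $D<50$.

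## Appendix A.

Condition (H) is assumed in Appendices A–C. It implies $m\ge3M/4$. Put $W=\sum w_k$, $A=\sum a_k$ and $\omega=1-\gamma\nu$. The definitions give

$$w_k=\omega+\gamma d_k,\quad W=m\omega+\kappa w_0,\quad A=\gamma V+\kappa\omega d_0,\quad V=D(u)+\kappa^2d_0^2/M.\tag{A.1}$$

Let ${\rm var}_x(u)=\frac12\sum_{i,j}p_ip_j(q_i-q_j)^2$ be the variance of $q$ under the weights $p_k=x_kw_k/(w\cdot x)$. By (3), the logarithmic derivatives of $p_k$, of $W$ and of each nonzero $|q_i-q_j|$ lie in $[-1,1]$. Hence

$$\left|\tfrac d{du}\ln D(u)\right|\le2,\qquad \left|\tfrac d{du}\ln{\rm var}_x\right|\le4.\tag{A.2}$$

For $u>0$ define

$$\tau=\|w/\bar w-\mathbf 1\|^2=\frac{\gamma^2D(u)}{\bar w^2},\qquad R=W\,{\rm var}_{\mathbf 1}=\sum w_kd_k^2-\frac{A^2}W.$$

Differentiating $M+\tau=M^2\|w\|^2/W^2$ gives

$$\frac d{du}\ln\tau=\frac{2R}{\gamma D(u)}\ge0.\tag{A.3}$$

For $u\ge\ln2$, it follows from (A.2) that $\tau(u)\ge\tau(\ln2)\ge D/16$.

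The remaining use of (H) is the inequality

$$\|zw-\mathbf 1\|^2\ge\tfrac43\kappa\qquad(u\ge3,\ z\in\mathbb R).\tag{A.4}$$

Coordinates $1$ and $M$ alone contribute at least $(1-e^{-u})^2/(1+e^{-2u})>8/9$, which suffices if $\kappa\le2/3$. If $D\ge50$, the minimum over $z$ is $M\tau/(M+\tau)>3$, since $M\ge200$ and $\tau\ge50/16$.

**Proposition 5.** *Let $x$ be unstable at $u\ge0$, with $\Phi(x)\le h$. Put $H=1+h$, $\underline x=\min(1,x_1,\dots,x_M)$ and $E=2H/\underline x$. Then*

$$x_k\le2H,\qquad\|x-\mathbf 1\|\le2H,\qquad E\le e^{2H},\tag{A.5}$$

$$0<\nu<1,\qquad\kappa d_0^2\le V,\qquad\tfrac12\le D(u)\le V\le C(h+\kappa),\tag{A.6}$$

$$\min\{\omega,\ \bar w,\ \|a\|,\ m\rho/D(u)\}\ge E^{-C}.\tag{A.7}$$

*If $u\ge3$, then also $V/5\le A\le2H\|a\|$.*

PROOF. The function $\phi(y)=y-1-\ln y$ dominates $y/2-1$, $-1-\ln y$ and $(y-1)^2/(2\max(1,y))$. This gives (A.5).

By (5), $\nu=\sum p_kq_k\in(0,1)$ and $\rho>0$. Thus $|d_k|\le1$ for $k\ge1$, $e^{-u}\le\omega\le1$ and $\kappa d_0^2\le V$. The vector $g=b+2a$ satisfies $g\cdot x\le0$, $|g_k|\le6$ and $\|g\|^2\le36V$. Since $1-\gamma\le w_k\le1$, Eq. (A.1) gives

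$$\sum g_k\ge2V-MV/m-2\sqrt{\kappa V}\ge V/3-3\kappa.$$

For $|z|\le1/2$ one has $(1-y)z\le\phi(y)+z-\ln(1+z)\le\phi(y)+z^2$. Summing with $y=x_k$ and $z=g_k/216$ yields $V/6-3\kappa\le216h$. This proves (A.6).

If $u\le3$, then $\omega$ and $\|a\|$ are bounded below by absolute constants. If $u\ge3$, use $\gamma d_0>-\omega$ and (A.4) with $z=1/\omega$ to get

$$\gamma A\ge\gamma^2V-\kappa\omega^2\ge\gamma^2V/4.$$

Thus $V/5\le A=a\cdot(\mathbf 1-x)\le2H\|a\|$. Moreover, $a\cdot x=0$ gives

$$\gamma\underline xV\le\gamma\sum x_kd_k^2=-\omega\,d\cdot x\le4H\omega\sqrt V,$$

so $\omega\ge c/E$. In both cases $\bar w\ge3\omega/4$ by (A.1). Finally, $b\cdot x\le0$ gives $2HM\rho\ge2\underline x\|a\|^2$, which completes (A.7). ∎

*Proof of (9).* Take $x$ unstable at $u\ge0$ and $h=\Phi(x)$. If $u\le3$, then $D\le e^6V\le CH$. If $u\ge3$, then $D\le16\tau\le e^{CH}$. In either case $\ln(2+D)\le CH$, and $H\le C(h+\kappa)$ by (A.6). Since $u\le\ln(\lambda_1/\lambda_M)$, Eq. (A.2) also gives $(\lambda_M/\lambda_1)^2D\le D(u)\le C(h+\kappa)$. Take the infimum over $x$. ∎

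**Proposition 6.** *Let $\Lambda_h$ be the set of $u\in\mathcal U$ at which some $x$ with $\Phi(x)\le h$ is unstable. Then $\Lambda_h$ is covered by at most $C(1+h)^3$ unit intervals.*

PROOF. By reflection, it suffices to cover the points $u\ge3$. They fall into two classes.

*Points with $W\ge8H^2$.* Proposition 5 gives

$$R\ge\|a\|^2-A^2/W\ge A^2/(8H^2)\ge cV^2/H^2.$$

By (A.2) and (A.3), $\ln\tau$ increases by at least $c/H^2$ on $[u-1,u]$. On this interval, the monotone function $\ln\tau$ lies between $-\ln32$ and $CH$. Any 1-separated set of such points therefore has at most $CH^3$ elements.

*Points with $W<8H^2$.* Since $\nu W=A+\sum w_kq_k\ge1/10$, stationarity gives

$$2H\sum w_kq_k\ge\sum x_kw_kq_k=\nu\,w\cdot x\ge\underline x/10.$$

Consequently

$$\sum w_k(1-w_k)\ge e^{-CH}.\tag{A.8}$$

Indices with $q_k=0$ do not contribute to this sum. For the others, put $r_k=\ln(1/w_k-1)$. Then $\dot r_k=1/\gamma\ge1$ and $w_k(1-w_k)\le e^{-|r_k|}$.

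Let $u_*$ be the infimum of the points in this class, so that $W(u_*)\le8H^2$. The indices with $w_k(u_*)\le1/2$ contribute at most $16H^2e^{-(u-u_*)}$ to (A.8). There are at most $16H^2$ other indices. Hence either $u-u_*\le CH$, or $|r_k(u)|\le CH$ for one of those other indices. This confines $u$ to $CH^2$ intervals of length $CH$. ∎

## Appendix B.

### B.1. Change of measure

For $x\in(0,\infty)^M$, let $\mathbb P_x$ be the law under which the $X_k$ are independent Gamma variables with shape $N$ and means $x_k$. Then

$$\frac{d\mathbb P}{d\mathbb P_x}=\exp\{-N\Phi(x)-N\nabla\Phi(x)\cdot(X-x)\}.\tag{B.1}$$

Let $\mathcal K$ be a nonempty, convex, relatively closed subset of $(0,\infty)^M$, and let $x$ minimize $\Phi$ on it. The scalar product in (B.1) is then nonnegative on $\mathcal K$. This gives the standard bound (compare [14])

$$\mathbb P(\mathcal K)\le e^{-N\Phi(x)}\mathbb P_x(\mathcal K).\tag{B.2}$$

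Since $N\ge1$, the vector $\sqrt N(X/x-\mathbf 1)$ is log-concave under $\mathbb P_x$, with mean zero and identity covariance. Its orthogonal projections have the same properties. In dimensions 2 and 3, any density $f$ with these properties satisfies

$$f(z)\le Ce^{-c\|z\|}\ \text{ for all }z,\qquad f(z)\ge c\ \text{ for }\|z\|\le1/9.$$

These facts are from [15, 16] and are collected in [17, Section 3].

Two consequences will be used. Let $U_1\ne0$, $U_2$, $U_3$ be linear forms in $X$, and let ${\rm sd}$ denote standard deviation under $\mathbb P_x$. For $0<\epsilon\le1/9$,

$$\mathbb P_x(|U_1|\le|U_2|)\le C\,(\mathbb E_xU_2^2)^{1/2}/{\rm sd}(U_1),\tag{B.3}$$

$$\mathbb P_x\bigl(U_1<\mathbb E_xU_1,\ \ |U_i-\mathbb E_xU_i|\le\epsilon\,{\rm sd}(U_i)\text{ for }i=2,3\bigr)\ge c\epsilon^3.\tag{B.4}$$

For (B.3), project onto a plane that determines both forms and split it into annuli, as in [17]. One has $|U_2|\le(\mathbb E_xU_2^2)^{1/2}(1+\|z\|)$. Within $j\le\|z\|<j+1$, the event therefore lies in a strip whose width is $2(j+2)$ times the ratio in (B.3). Summing the density bound over $j$ proves the claim. For (B.4), the event contains a half-ball of radius $\epsilon$ in a three-dimensional projection.

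### B.2. Division into cells

By (A.1) and the definition of $\nu$,

$$\chi(u):=\frac{m\rho}{D(u)}=1-\frac{\kappa M}m\,\frac{\bar v^2}{\|v-\bar v\mathbf 1\|^2}.$$

This function is nonincreasing. Indeed, with $S_j=\sum v_k^j$, the Cauchy–Schwarz inequality gives $\frac d{dt}\ln(S_2/S_1^2)=2(S_2/S_1-S_3/S_2)\le0$.

Instability occurs only where $\chi>0$. On that interval put $\ell=u-\ln\chi$, and cut it into *cells* at the points where $9\ell$ is an integer. By (A.2), the logarithmic derivative of ${\rm var}_x/\rho$ is at most $6\dot\ell$ in absolute value. This ratio therefore varies by a factor of at most $e^{2/3}<2$ on each cell.

On $\Lambda_h$, the monotone function $-\ln\chi$ lies in $[0,CH]$, by (A.7). Together with Proposition 6, this shows that $\Lambda_h$ meets at most $CH^3$ cells.

### B.3. Proof of the upper bound

Fix a cell, and let $I'$ be the infimum of $\Phi$ over vectors unstable in it. Cells with $I'=\infty$ contain no local maximum. For the others, we show that

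$$\mathbb P(\text{local maximum in the cell})\le C\sqrt{N(1+I')}\,e^{-NI'}.\tag{B.5}$$

A fixed point is stationary with probability zero. By monotone convergence, it thus suffices to treat maxima in the interior of a compact subinterval $T$, with $X$ restricted to a box $[1/n,n]^M$.

If $u_1<u_2$ and $F_x(u_1)\ge0\ge F_x(u_2)$, then $x$ is unstable somewhere in $[u_1,u_2]$. Otherwise every zero of $F_x$ there would have positive slope, forcing $F_x(u_2)>0$.

*First case: $2\,{\rm var}_X<\rho$ throughout $T$.* Every zero of $F_X$ in $T$ then has negative slope. A local maximum forces $F_X(\min T)\ge0\ge F_X(\max T)$. These two inequalities define a convex set of vectors unstable in $T$. By (B.2), its probability is at most $e^{-NI'}$.

*Second case: $2\,{\rm var}_X\ge\rho$ somewhere in $T$.* Then $4\,{\rm var}_X\ge\rho$ throughout $T$, and hence

$$\rho\,w\cdot X\le4\sum X_kw_kd_k^2.\tag{B.6}$$

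Divide $T$ into equal intervals $[u,u+\epsilon]$. Let $\mathcal K_u$ be the compact convex set of vectors in the box that satisfy (B.6) at $u$ and $F_X(u)\ge0\ge F_X(u+\epsilon)$. Since $F_X$ is analytic, a local maximum places $X$ in some $\mathcal K_u$ for all small $\epsilon$. By Fatou's lemma, it remains to bound $\liminf_{\epsilon\to0}\sum_u\mathbb P(\mathcal K_u)$.

Let $x$ minimize $\Phi$ on a nonempty $\mathcal K_u$, and put $h=\Phi(x)\ge I'$. Under $\mathbb P_x$, set $U_1=F_X(u)$ and $U_2=F_X(u)-F_X(u+\epsilon)$. Then $|U_1|\le|U_2|$ on $\mathcal K_u$, and ${\rm sd}(U_1)=\|xa\|/\sqrt N$.

The $O(\cdot)$ terms below may depend on the model, $T$ and $n$, but are uniform in $u$ and $x$. As $x$ is unstable within distance $\epsilon$ of $u$,

$$\mathbb E_xU_1=O(\epsilon),\qquad V\le C(1+h)+O(\epsilon),\qquad|1-3\nu|\le2+O(\epsilon).$$

By (4), $U_2=-\epsilon\{(1-3\nu)U_1+b\cdot X\}+O(\epsilon^2)$ in $L^2$. By Minkowski's inequality and (B.6) applied to $x$,

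$$\bigl(\mathbb E_x(b\cdot X)^2\bigr)^{1/2}\le\sqrt2\sum x_k|b_k|\le6\sqrt2\sum x_kw_kd_k^2\le9\|xa\|\sqrt V.$$

Equations (B.2) and (B.3) now give

$$\mathbb P(\mathcal K_u)\le C\epsilon\sqrt{N(1+h)}\,e^{-Nh}+O(\epsilon^2).$$

The main term decreases in $h$, and there are at most $1/\epsilon$ intervals. This proves (B.5).

For each integer $j\ge0$, at most $C(I+j+2)^3$ cells have $I+j\le I'<I+j+1$. Summation gives

$$P\le C\sqrt N(1+I)^{7/2}e^{-NI},$$

and (7) follows from (10). ∎

## Appendix C.

Let $x$ be unstable at $u\ge0$. Use the notation of Proposition 5 with $h=\Phi(x)$, and put $L=NE\ge2$. We prove that

$$P\ge L^{-C}e^{-Nh}.\tag{C.1}$$

Since $L\le Ne^{2(1+h)}$, letting $h$ approach $I$ gives (8).

It suffices to find $x'$ and $u'\in\mathcal U$ such that, with $\sigma={\rm sign}(u-u')$,

$$\|x'-x\|\le1/L,\quad F_{x'}(u)=0,\quad\sigma F_{x'}(u')\ge L^{-C},\quad\|a(u')\|\le L^C.\tag{C.2}$$

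Indeed, $\|\nabla\Phi\|\le3E$ on the segment from $x$ to $x'$, so $N\Phi(x')\le Nh+3$. Apply (B.4) under $\mathbb P_{x'}$ to

$$U_1=\sigma F_X(u),\qquad U_2=\sigma F_X(u'),\qquad U_3=N\nabla\Phi(x')\cdot X.$$

The last two have standard deviations at most $L^C$. With probability at least $L^{-C}$, therefore, $U_1<0<U_2$ and $|U_3-\mathbb E_{x'}U_3|\le1$. On this event $J_X$ has a local maximum between $u$ and $u'$, and the density (B.1) is at least $e^{-Nh-4}$. This gives (C.1).

To prove (C.2), let $b_\perp=b-\xi a$ be the component of $b$ orthogonal to $a$. Proposition 5 gives $|\xi|\le\|b\|/\|a\|\le L^C$. If $\kappa>0$, it also gives $|q_0|\le1+\sqrt{NV}\le L^C$. If $\kappa=0$, index $0$ plays no role. Put $\varepsilon=L^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. In the two cases below, the constants $C$ do not depend on $C_0$.

### C.1. The case $\|b_\perp\|\ge\varepsilon$

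Take $x'=x-b_\perp/(L\|b_\perp\|)$. Then $F_{x'}(u)=0$ and $\dot F_{x'}(u)\le-\varepsilon/L$.

Within distance $L^{-C}$ of $u$ in $\mathcal U$, Eqs. (3), (A.1) and (A.2) bound $|\nu|$, $V$, $m|\rho|$ and, if $\kappa>0$, $|d_0|$ by $L^C$. Differentiating (4) and (A.1), and using $\|\rho\mathbf 1\|\le m|\rho|$, gives the same type of bound for $\|a\|$, $\|\ddot a\|$ and $|\ddot A|$. Hence

$$|\ddot F_{x'}|=|\ddot A+\ddot a\cdot(x'-\mathbf 1)|\le L^C$$

on this neighborhood. Since $\lambda_1\ge4\lambda_M$, the interval $\mathcal U$ has length greater than 1. One may thus choose $u'\in\mathcal U$ at distance $\varepsilon L^{-C}$ from $u$. Taylor's formula gives $\sigma F_{x'}(u')\ge\varepsilon^2L^{-C}$, which proves (C.2).

### C.2. The case $\|b_\perp\|<\varepsilon$

Here we show that the weights have a wide gap, and place $u'$ in the middle of it.

Write $b_\perp=wQ$, where $Q_k=2d_k^2-\rho-\xi d_k$ for $k=0,\dots,M$. Then

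$$\sum Q_k-\kappa Q_0=m\rho,\qquad\sum x_kw_kQ_k\le0.$$

As $Q_k$ is a convex function of $q_k$ and $q_0\notin[0,1]$, one has $Q_0\ge(1-q_0)Q_1+q_0Q_M$. Also $\|\omega\mathbf 1-xw\|\le\sqrt V+2H$. Therefore

$$L^{-C}\le m\rho\le\sum(1-x_kw_k/\omega)Q_k-\kappa Q_0\le L^C\|Q\|.$$

The indices with $w_k>\omega/2$ contribute at most $2\varepsilon/\omega$ to $\|Q\|$. There are at most $4V/\omega^2\le L^C$ other indices. Thus some $j$ has $|Q_j|\ge L^{-C}$, and so $w_j\le\varepsilon L^C$. In particular $\gamma\ge1/2$, whence $|Q_k-Q_j|\le L^C|w_k-w_j|$.

It follows that there is $\delta=L^{-C}\le\omega/2$ such that $w_k\le\delta$ implies $|Q_k|\ge L^{-C}$, and hence $w_k\le\varepsilon L^C$. Let $S=\{k:w_k\le\delta\}$ and $n=|S|$. Then $n\le L^C$, $M\in S$ and $1\notin S$.

Define $u'\in(0,u)$ by $e^{u'}-1=\sqrt\varepsilon\,(e^u-1)$. By (3), $1/w_k-1$ is proportional to $e^u-1$. Thus $w_k(u')=g(w_k)$, where

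$$g(y)=\frac y{y+\sqrt\varepsilon(1-y)},\qquad g(y)\le\frac y{\sqrt\varepsilon},\qquad0\le g'(y)\le\frac{\sqrt\varepsilon}{y^2}.$$

Let $y^\circ$ equal $0$ on $S$ and $g(\omega)\in[1/2,1]$ elsewhere. Use the bound on $g$ for indices in $S$. For the other indices, use the bound on $g'$ and $\|w-\omega\mathbf 1\|\le\sqrt V$. This gives

$$\|w(u')-y^\circ\|\le\sqrt\varepsilon\,L^C.\tag{C.3}$$

Coordinate $M$ shows that $u'\ge3$. Equation (A.4) with $z=1/g(\omega)$ then gives $\frac43\kappa\le n+\sqrt\varepsilon L^C$, so $n-\kappa\ge n/5$.

Consider

$$\Psi(y)=\sum x_ky_k\Bigl(y_k-\frac Mm\bar y\Bigr)=\|y-\bar y\mathbf 1\|^2+\sum(x_k-1)y_k(y_k-\bar y)-\frac\kappa m\,\bar y\,(x\cdot y).$$

On the segment from $y^\circ$ to $w(u')$, one has $y\in[0,1]^M$ and $\|y-\bar y\mathbf 1\|\le L^C$. The second expression shows that $\Psi$ is $L^C$-Lipschitz there. The first gives

$$\Psi(y^\circ)=g(\omega)^2\,\frac{n-\kappa}m\sum_{k\notin S}x_k\ge\frac{n(M-n)}{20M}\,\underline x\ge\frac{\underline x}{40}.$$

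By (A.1), $\omega(u')\le W(u')/m$. For $C_0$ large enough, (C.3) therefore yields

$$\gamma(u')F_x(u')\ge\Psi(w(u'))\ge\underline x/80.$$

It remains to bound $\|a(u')\|$. Equation (C.3) gives $D(u')\le L^C$. Since $w_0$ is monotone, $w_0(u')$ lies between $1$ and $w_0(u)$. The identity $\gamma d_0=(M/m)(w_0-\bar w)$ then gives $\kappa|d_0(u')|\le L^C$. Hence $\|a(u')\|^2\le V(u')\le L^C$, and (C.2) holds with $x'=x$. ∎

## Appendix D.

Define $j=j(t)\in(1,M)$ by $4^{j-1}=v_M/v_1$. Then $u=(j_0-j)\ln4$, with $j_0=M/2+O(1)$. For $1<k<M$, the ratio

$$\frac{q_k}{1-q_k}=\frac{\lambda_1-\lambda_k}{\lambda_k-\lambda_M}\,\frac{v_1}{v_M}$$

is within a factor $4/3$ of $4^{k-j}$. This description is preserved by reflection. It gives $D(u)\ge c\min(j,M+1-j)$, so $D\ge cM$ and (H) holds for large $M$. By Proposition 1, it suffices to prove $c\ln^2M\le I\le C\ln^2M$.

*Lower bound on $I$.* It is enough to consider $x$ unstable at $u\ge0$ with $\Phi(x)\le h:=\ln^2M$. By (A.6), $j\le CH$. Since $w_k=1-q_k+e^{-u}q_k$, it follows that $W\le CH$ and $\omega\le CH/M$.

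In the stationarity equation $\sum x_kw_k(w_k-\omega)=0$, the negative terms total at most $2H\omega W\le CH^3/M$ in absolute value. Every index with $w_k\ge M^{-1/4}$ therefore has $x_k\le M^{-1/3}$. There are at least $c\ln M$ such indices, because $w_k\ge c4^{-k}$ for $k<M$. Thus $\Phi(x)\ge c\ln^2M$.

*Upper bound on $I$.* At $t=\lambda_5$, the weight $w_k$ has order $4^{-k}+4^{-M/2}$. Also $5/2\le W\le C$ and $w_0\le1+4^{-4}$, so $\omega$ has order $1/M$ by (A.1). Hence $O(\ln M)$ indices have $w_k>\omega$, and some index has $c\omega\le w_k\le\omega/2$.

Set $x_k=c_1M^{-2}$ where $w_k>\omega$, and $x_k=1$ elsewhere. For a small absolute $c_1$,

$$\gamma F_x\le c_1M^{-2}W-c\omega^2<0\quad\text{at }t=\lambda_5.$$

At the earlier point $u=1$, Eqs. (A.1) and (A.2) give $A\ge cM$ and $|a_k|\le C$. Thus $F_x(1)\ge cM-C\ln M>0$. The vector $x$ is unstable between these two points, and $\Phi(x)\le C\ln^2M$. ∎

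## References

[1] A. Pereira, J. Antoni, Q. Leclère, Empirical Bayesian regularization of the inverse acoustic problem, *Applied Acoustics* 97 (2015) 11–29.

[2] G. Wahba, A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem, *Annals of Statistics* 13 (1985) 1378–1402.

[3] J. Antoni, A Bayesian approach to sound source reconstruction: Optimal basis, regularization, and focusing, *Journal of the Acoustical Society of America* 131 (2012) 2873–2890.

[4] E. Gross, M. Drton, S. Petrović, Maximum likelihood degree of variance component models, *Electronic Journal of Statistics* 6 (2012) 993–1016.

[5] M. Grządziel, On the maximum likelihood degree of linear mixed models with two variance components, arXiv:1608.08789.

[6] L. Henn, J. S. Hodges, Multiple local maxima in restricted likelihoods and posterior distributions for mixed linear models, *International Statistical Review* 82 (2014) 90–105.

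[7] P. Zwiernik, C. Uhler, D. Richards, Maximum likelihood estimation for linear Gaussian covariance models, *Journal of the Royal Statistical Society B* 79 (2017) 1269–1292.

[8] S. Y. Tew, M. Boley, D. F. Schmidt, Bayes beats cross validation: Efficient and accurate ridge regression via expectation maximization, NeurIPS 2023, arXiv:2310.18860.

[9] D. S. K. Sato, Y. Fukahata, A proof of consistency and model-selection optimality on the empirical Bayes method, arXiv:2205.13224.

[10] W. T. Stephenson, Z. Frangella, M. Udell, T. Broderick, Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression, NeurIPS 2021, arXiv:2107.09194.

[11] M. L. Eaton, D. A. Freedman, Notes on the MLE in curved exponential families, University of California, Berkeley, 2000.

[12] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd Edition, Springer, 1998.

[13] I. M. Skovgaard, Large deviation approximations for maximum likelihood estimators, Preprint 9, Institute of Mathematical Statistics, University of Copenhagen, 1981.

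[14] I. Csiszár, Sanov property, generalized I-projection and a conditional limit theorem, *Annals of Probability* 12 (1984) 768–793.

[15] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures & Algorithms* 30 (2007) 307–358.

[16] A. R. Klivans, P. M. Long, A. K. Tang, Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions, APPROX–RANDOM 2009.

[17] M. F. Balcan, P. M. Long, Active and passive learning of linear separators under log-concave distributions, COLT 2013, arXiv:1211.1082.
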